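# How Many Prices Does Low Delay Need? The Profit–Backlog Exponent of an Access Point with a Sharp Dual Optimum

Claude

*Autonomous unpublished manuscript*

Abstract—**Huang and Neely showed that two prices per demand state maximize the profit of an access point when backlog is unconstrained. We ask how many prices are needed to approach that profit with the least backlog. We treat $K$ users who face a common price, with Markov demand and channel states. We assume nondegenerate randomness and a sharp minimum of the dual function, as in their two-price example. We find the exact exponent at which the least possible profit loss decays with the permitted average or worst-case backlog. For one queue with a binding capacity, finite exponents and a Hölder growth condition, two prices are optimal to within a bounded number of packets. For $K$ users with stochastically monotone demand and average backlog constraints, $2K$ prices per state attain the optimal exponent. With $2K-1$ prices, the backlog needed for loss $\epsilon$ can rise from $O(\log(1/\epsilon))$ to $\Omega(1/\epsilon)$. For worst-case constraints, we give a two-user system in which no fixed finite menu attains the optimal exponent.**

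Index Terms—**Pricing, Queueing, Delay Tradeoff, Large Deviations, Lyapunov Analysis**

## I. Introduction

This paper concerns an access point (AP) that posts a price in every slot, queues the data it attracts, and pays to transmit that data. Huang and Neely [1] proved that two prices per demand state suffice to maximize its time-average profit. Their proof rests on Carathéodory's theorem. In their multi-channel model, where $K$ users have separate queues but a common price, the same argument gives $K+1$ prices.

That argument uses only mean rates. An AP with limited backlog must also counter fluctuations, and a longer menu could help it do so. We therefore ask how many prices are needed for the best *tradeoff* between profit and backlog. The algorithm of [1] guarantees a loss of $O(\log D/D)$ with backlog $D$, but the best possible tradeoff is not determined there.

We assume that the dual function has a sharp minimum and that the randomness is nondegenerate (Assumptions 1 and 2). We show that the least loss over all policies is $e^{-(\Gamma+o(1))D}$, with an explicit $\Gamma$ (Theorem 1). This leads to three answers.

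- For one queue with a binding capacity, finite exponents and a growth condition, prices beyond the second save only $O(1)$ packets (Theorem 2).
- For $K$ users with monotone demand and average backlog constraints, $2K$ prices per state attain $\Gamma$, and this number is tight (Theorems 4 and 5). Steinitz's theorem replaces Carathéodory's, and the two counts agree only when $K=1$.
- Under worst-case constraints, two users can already defeat every fixed finite menu (Theorem 6).

Tradeoffs of this type go back to the square-root law of [2]. Logarithmic backlog is obtained with exponential Lyapunov functions in [3], [4], and squared-logarithmic backlog under a sharp dual minimum in [5]. These works determine orders of growth. Two-price policies are studied for a single queue in [6] and for loss systems in [7]. The closest pricing result is that of Qu and Varma [8, Theorem 2], for an M/M/1 queue with non-concave reward. They place the least mean queue length for loss $\epsilon$ between $\log_{\lambda_{max}}(1/\epsilon)$ and $\log_{x_1}(1/\epsilon)$, where $x_1$ is the larger of two fluid-optimal arrival rates. Under our assumptions, Theorem 2 closes this gap up to an additive constant.

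Optimal exponents are known for other objectives: queue overflow in wireless scheduling [9], [10], and dropped demand in closed assignment networks [11]. We borrow from [11] the idea of choosing a resting point and measuring scaled distance from it, and our exponent has the same max–min form. The exponential smoothing in our algorithm follows [9], [12]. Pricing differs from the problems of [9]–[11] in two ways: (1) the control changes the law of the noise, and (2) slightly suboptimal prices buy extra drift at arbitrarily small cost.

Sections II and III give the model and discuss its assumptions. Section IV states the exponent, proves the converse, and treats one queue. Section V gives a matching algorithm. Section VI treats menus for several users.

## II. Network Model

### A. Arrivals, Transmissions and Queues

We combine the models of [1, Sections II and VI]. The demand state $M(t)$ and channel state $S(t)$ form a finite irreducible Markov chain $X(t)$, with transition matrix $P$ and stationary law $\pi$.

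After observing $x=(m,s)$, the AP chooses an action $a=(Z,p,cost)$. Here $Z\in\{0,1\}$ says whether it is open, $p\in\mathcal P_m$ is the price, and $cost\in\mathcal C$ is the transmission cost vector. The sets $\mathcal P_m$ and $\mathcal C$ are compact.

The arrival vector $R(t)\in[0,R_{max}]^K$ has a law that depends only on $(m,p)$ and is weakly continuous in $p$. Its mean is $F(m,p)$. The service vector $\mu(t)=\Phi(cost,s)\in[0,\mu_{max}]^K$ is continuous in $cost$. Given the history and the current action, $R(t)$ and $X(t+1)$ are independent and have the laws just described. We write $\mathbb E_t$ for this conditional expectation.

The queues start empty and obey $U_i(t+1)=\max[U_i(t)-\mu_i(t),0]+Z(t)R_i(t)$. Equivalently,
$$U(t+1)=U(t)+Y(t)+I(t),\qquad Y=ZR-\mu,\qquad I_i=(\mu_i-U_i)^+.$$
The expected profit and the mean of $Y$ are
$$r(x,a)=Zp\sum_iF_i(m,p)-\sum_i cost_i,\qquad d(x,a)=ZF(m,p)-\mu .$$

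Policies may be randomized, may depend on the whole history, and may know all statistics. $Profit_{av}$ denotes the lim inf of the time-average expected profit.

### B. Backlog Constraints

Fix vectors $u,b$ with $0<u_i\le b_i\le\infty$ and $u_i<\infty$. A policy is *$D$-feasible* if, for every $i$,
$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\,U_i(\tau)\le Du_i,\qquad U_i(t)\le Db_i\ \text{ a.s. for all }t .$$
The choice $b=\infty$ gives *average* constraints, and $u=b$ gives *worst-case* constraints.

### C. Tight Actions and Profit Loss

For $\nu\ge0$, define
$$g_x(\nu)=\max_a\,[r(x,a)-\nu\cdot d(x,a)],\qquad g(\nu)=\sum_x\pi_xg_x(\nu).$$
Let $\ell(x,a)=g_x(\nu)-r(x,a)+\nu\cdot d(x,a)\ge0$. An action is *tight* if $\ell(x,a)=0$. Tightness is a separate condition on $(Z,p)$, depending only on $m$, and on $cost$, depending only on $s$.

A *rule* $\alpha$ assigns a tight action to each state. Its drift is $d(\alpha)=\sum_x\pi_xd(x,\alpha(x))$. Put
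$$\mathcal W=\{w\in\mathbb R^K:\ w_i\le0\text{ whenever }\nu_i=0\}.$$

***Assumption 1:*** (Sharpness) There is a vector $\nu\ge0$, fixed from now on, such that every nonzero $w\in\mathcal W$ has $w\cdot d(\alpha)>0$ for some rule $\alpha$.

Since the queues have bounded increments, finite average backlog implies $\mathbb E\,U(t)=O(\sqrt t)$. Summing the queue dynamics then gives
$$g(\nu)-Profit_{av}=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\,\epsilon(\tau),\qquad \epsilon(t)=\ell(X(t),a(t))+\nu\cdot I(t).\tag{1}$$
The variables $\epsilon(t)$ are nonnegative and bounded. We call (1) the *loss* of the policy, and write $Loss(D)$ for its infimum over $D$-feasible policies. Theorem 3 shows that $Loss(D)\to0$, so $g(\nu)$ is the optimal profit of [1].

### D. The Fluctuation Function and other Notation

Define
$$\psi(x,a,w)=\log\mathbb E[e^{-w\cdot Y}\mid x,a],\qquad \psi_x(w)=\min_{a\text{ tight}}\psi(x,a,w).$$
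Let $e^{H(w)}$ be the Perron root of the matrix $(e^{\psi_x(w)}P_{xx'})$, and let $h_w$ be its normalized positive right eigenvector. The root is simple and each $\psi_x$ is Lipschitz, so $H$ and $\log h_w$ are locally Lipschitz in $w$.

Define $\Lambda_\alpha(w)$ like $H(w)$, using $\psi(x,\alpha(x),w)$ in place of $\psi_x(w)$. Monotonicity of the Perron root gives $H=\min_\alpha\Lambda_\alpha$. Each $\Lambda_\alpha$ is analytic and convex [13], with $\Lambda_\alpha(0)=0$ and $\nabla\Lambda_\alpha(0)=-d(\alpha)$. The rules form a compact set, and $\Lambda_\alpha(w)$ and its $w$-derivatives are jointly continuous in $(\alpha,w)$.

***Assumption 2:*** (Nondegeneracy) No $\Lambda_\alpha$ vanishes on a whole line through the origin.

Assumptions 1 and 2 hold throughout. The next assumption is used only where stated.

***Assumption 3:*** (Growth) There are $\gamma\in(0,1]$ and $C$ with the following property. For each $(x,a)$, the increment $Y$ can be coupled with the increment $Y^*$ of some tight action so that $\mathbb E|Y-Y^*|\le C\ell(x,a)^\gamma$.

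Below, $C$ and $\kappa$ are positive constants that may change between lines. They never depend on $D$ or, in lower bounds, on the policy. We write $\langle f\rangle$ for the limit of $t^{-1}\sum_{\tau<t}\mathbb Ef(\tau)$ along a fixed free ultrafilter. This average is linear and satisfies Jensen's inequality. An upper bound valid for every ultrafilter also bounds the lim sup.

## III. Discussion of Model

The derivative of $g$ at $\nu$ in direction $-w$ is $\max_\alpha w\cdot d(\alpha)$. Assumption 1 thus says that $g$ has a sharp minimum over the nonnegative orthant, which is the "locally polyhedral" case of [5]. For one queue with $\nu>0$, it says that one rule overloads the link and another underloads it. This is what happens in the two-price example of [1]. The smooth case, where the tradeoff is polynomial [2], [8], is outside our scope.

Assumption 2 holds if, in some demand state, every tight action admits arrivals with a nonsingular covariance matrix. Assumption 3 always holds for finite price and cost sets. It holds with $\gamma=1/2$ if $\ell$ grows quadratically away from the tight actions and the law of $Y$ is Wasserstein-Lipschitz in the action.

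We call demand *monotone* if, in each state and for $p<p'$, the arrivals can be coupled so that $R(p)\ge R(p')$ componentwise. Closing is regarded as the highest price.

## IV. Characterizing the Minimum Loss

### A. The Optimal Exponent

For $0\le c\le u$, define
$$\mathcal V=\{w\in\mathcal W:\ w\ne0,\ H(w)\ge0\},\qquad L_c(w)=\sum_i\big[c_iw_i^++(b_i-c_i)w_i^-\big],$$
with $\infty\cdot0=0$ and $\inf\emptyset=\infty$.

***Theorem 1:*** (Optimal Exponent) Under Assumptions 1 and 2,
$$\lim_{D\to\infty}-\frac1D\log Loss(D)=\Gamma\triangleq\sup_{0\le c\le u}\ \inf_{w\in\mathcal V}L_c(w)\in(0,\infty].\tag{2}$$
In particular, for average constraints,
$$\Gamma=\inf\{u\cdot w:\ w\in\mathcal V,\ w\ge0\}.\tag{3}$$

In (2), the AP chooses a resting point $Dc$, and the noise chooses the cheapest direction in which to push the queues away from it. We prove the converse here and achievability in Section V.

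***Lemma 1:*** (a) $H(w)\le-\kappa|w|$ for all small $w\in\mathcal W$. Hence $\mathcal V$ is closed and bounded away from $0$, and $\Gamma>0$.

(b) For each $w\in\mathcal V$ there is $\kappa>0$ such that $H(\lambda w)\ge\kappa(\lambda-1)$ for all $\lambda\ge1$.

*Proof:* Part (a): Assumption 1 and compactness give $\max_\alpha w\cdot d(\alpha)\ge2\kappa|w|$ on $\mathcal W$. Also $\Lambda_\alpha(w)=-w\cdot d(\alpha)+O(|w|^2)$ uniformly in $\alpha$. This proves the bound. Taking $c=u/2$ shows that $\Gamma>0$.

Part (b): The function $f_\alpha(\lambda)=\Lambda_\alpha(\lambda w)$ is convex, with $f_\alpha(0)=0\le f_\alpha(1)$. If $f_\alpha'(1)\le0$, it vanishes on $[0,1]$, and hence everywhere by analyticity. Assumption 2 excludes this. By compactness, $\kappa=\min_\alpha f_\alpha'(1)>0$, and $f_\alpha(\lambda)\ge\kappa(\lambda-1)$. ■

***Lemma 2:*** Let $\varphi:\mathbb R^K\to\mathbb R$ have a bounded continuous gradient, and let $B$ bound $|U(t+1)-U(t)|$. Put
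$$w(t)=\nabla\varphi(U(t)),\qquad G(t)=e^{-\varphi(U(t))}h_{w(t)}(X(t)),\qquad \omega(t)=\sup_{|y-U(t)|\le B}|\nabla\varphi(y)-w(t)|.$$
Under any policy, with all terms on the right evaluated at slot $t$,
$$\log\frac{\mathbb E_tG(t+1)}{G(t)}=H(w)+\big[\psi(X,a,w)-\psi_X(w)\big]-w\cdot I+O(\omega).\tag{4}$$
The implied constant depends on $\varphi$ only through a bound on its gradient. The identity also holds with $H,\psi_x,h_w$ replaced by their counterparts for a fixed rule.

*Proof:* We have $\varphi(U(t+1))=\varphi(U(t))+w\cdot(Y+I)+O(\omega)$ and $\log h_{w(t+1)}=\log h_w+O(\omega)$. The vector $I(t)$ is known at slot $t$. By conditional independence,
$$\mathbb E_t\big[e^{-w\cdot Y}h_w(X(t+1))\big]=e^{\psi(X,a,w)}(Ph_w)(X)=e^{\psi(X,a,w)-\psi_X(w)+H(w)}h_w(X).\ ■$$

***Lemma 3:*** Fix $\delta>0$ and $w\in\mathcal V$ with $w_i\ge0$ whenever $b_i=\infty$. Every $D$-feasible policy satisfies, with $c=\langle U\rangle/D$,
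$$\langle\epsilon\rangle\ge\kappa\,e^{-(1+\delta)DL_c(w)}.$$
Under Assumption 3, this also holds with $\delta=0$.

*Proof:* Let $z(y)=w\cdot y+D\sum_ib_iw_i^-$ and $L=DL_c(w)$. Then $z(U(t))\ge0$ and $\langle z\rangle=L$. Since $w\in\mathcal W$, we have $w\cdot I\le C\nu\cdot I\le C\epsilon$.

First take $\varphi=(1+\delta)z$, so that $\omega=0$. By Lemma 1, $2\kappa_0\triangleq H((1+\delta)w)>0$. The actions for which the bracket in (4) is at most $-\kappa_0$ form a compact set containing no tight action. On that set $\ell$ is bounded away from zero, so the bracket is always at least $-\kappa_0-C\ell$. Therefore
$$\mathbb E_tG(t+1)-G(t)\ge(\kappa_0-C\epsilon(t))\,G(t).$$
Since $G$ is bounded, averaging gives $\langle G\rangle\le C\langle\epsilon\rangle$. Jensen's inequality gives $\langle G\rangle\ge\kappa e^{-(1+\delta)L}$, which proves the first claim.

Under Assumption 3, fix $0<\beta\le\min(\gamma,1/2)$ and take
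$$\varphi=z+\int_0^z\chi,\qquad \chi(z)=e^{-\beta|z|}+e^{-\beta|z-L|}.$$
The gradient is $(1+\chi)w$. In (4), the first term is at least $\kappa\chi$, the next two sum to at least $-C\epsilon^\gamma$, and $\omega\le C\beta\chi$. These constants do not depend on $\beta$. Choosing $\beta$ small and averaging yields
$$\langle\chi G\rangle\le C\langle\epsilon^\gamma G\rangle.\tag{5}$$
For any $\rho>0$,
$$\epsilon^\gamma\le\rho e^{-\beta z}+\rho^{-(1-\gamma)/\gamma}e^{z}\epsilon.$$
Indeed, if $\epsilon^\gamma$ exceeds the first term, then $\epsilon^{\gamma-1}\le(\rho e^{-\beta z})^{-(1-\gamma)/\gamma}$, and $\beta\le\gamma$.

Since $\int_0^\infty\chi\le3/\beta$, we have $\kappa e^{-z}\le G\le Ce^{-z}$. For small $\rho$, the term $\rho e^{-\beta z}\le\rho\chi$ is absorbed into the left side of (5). We obtain
$$\langle e^{-z-\beta|z-L|}\rangle\le C\langle\epsilon\rangle .$$
Finally, $e^{-v-\beta|v|}\ge\frac13-\frac v2$ for all real $v$. Taking $v=z-L$, which has average zero, shows that the left side is at least $e^{-L}/3$. ■

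*Proof:* (Converse in Theorem 1) Suppose $\Gamma<\infty$ and fix $\delta>0$. Each $c\in[0,u]$ has some $w\in\mathcal V$ with $L_c(w)<\Gamma+\delta$. This inequality persists near $c$, so finitely many vectors $w$ serve for all $c$. Lemma 3 gives $Loss(D)\ge\kappa e^{-(1+\delta)(\Gamma+\delta)D}$. ■

### B. Two Prices for a Single Queue

For $K=1$ and $\nu>0$, define $\theta_\pm=\inf\{\theta>0:H(\pm\theta)\ge0\}$.

***Theorem 2:*** Let $K=1$ and $\nu>0$, and let Assumptions 1–3 hold. Consider either of these cases:

a) the average constraint $u=1$, with $\theta_+<\infty$, where $\Gamma=\theta_+$;

b) the worst-case constraint $b=1$, with $\theta_+,\theta_-<\infty$, where $\Gamma=\theta_+\theta_-/(\theta_++\theta_-)$.

For large $D$, every $D$-feasible policy loses at least $\kappa e^{-\Gamma D}$. A $D$-feasible threshold policy with at most two fixed prices per demand state, which may also close, loses at most $Ce^{-\Gamma D}$.

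Thus loss $\epsilon$ requires backlog $\Gamma^{-1}\log(1/\epsilon)+O(1)$, whether the AP uses two prices or all of them. Demand need not be monotone.

*Proof:* The lower bound is Lemma 3 with $\delta=0$. In (a), take $w=\theta_+$. In (b), take $w=\theta_+$ or $w=-\theta_-$, using $\min(c\theta_+,(1-c)\theta_-)\le\Gamma$.

Let $\alpha_+$ be a rule with $\Lambda_{\alpha_+}(\theta_+)=H(\theta_+)=0$. In (a), let $\alpha_-$ minimize the drift, so that $d(\alpha_-)<0$. In (b), let it satisfy $\Lambda_{\alpha_-}(-\theta_-)=0$. These minimizations separate into admission and transmission, so the prices can be chosen to depend only on $m$.

Use $\alpha_+$ when $U<T$ and $\alpha_-$ otherwise. In (b), also close whenever $U>D-R_{max}$, which keeps $U\le D$.

By convexity and Assumption 2, $\Lambda_{\alpha_+}(\theta_+/2)<0$. Hence $\Lambda_{\alpha_+}((1-\chi)\theta_+)\le-\kappa\chi$ for $0\le\chi\le1/2$. Apply Lemma 2 for the rule $\alpha_+$, with
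$$\varphi(T)=0,\qquad\varphi'(y)=\theta_+\big(1-\tfrac12e^{-\beta|y|}\big).$$
For small fixed $\beta$, the right side of (4) is at most $-\kappa e^{-\beta U}$ when $U<T$. When $U\ge T$, we have $G(t+1)\le C$. Averaging gives $\langle e^{-\beta U}G\,1_{\{U<T\}}\rangle\le C$. Since $G\ge\kappa e^{\theta_+T}$ when $U<\mu_{max}$,
$$\langle1_{\{U<\mu_{max}\}}\rangle\le Ce^{-\theta_+T}.\tag{6}$$

Part (a): All actions are tight, so (1) and (6) bound the loss by $Ce^{-\theta_+T}$. Choose $\theta>0$ with $\Lambda_{\alpha_-}(-\theta)<0$. Lemma 2 for $\alpha_-$, with $\varphi(y)=-\theta(y-T)$, gives $\mathbb E_tG(t+1)\le e^{-\kappa}G(t)+C$. Hence $\limsup\mathbb E\,U(t)\le T+C_0$, with $C_0$ independent of $T$. Take $T=D-C_0$.

Part (b): Take $T=\theta_-D/(\theta_++\theta_-)$. Repeat the proof of (6) for $\alpha_-$, with $\varphi(T)=0$ and $\varphi'(y)=-\theta_-(1-\frac12e^{-\beta|D-y|})$. There is no idling above $T$, and forced closing only lowers $\psi$ because $\varphi'<0$. This gives
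$$\langle1_{\{U>D-R_{max}\}}\rangle\le Ce^{-\theta_-(D-T)}.$$
Together with (1) and (6), this bounds the loss by $Ce^{-\Gamma D}$. ■

### C. Examples

In [1, Section IV-C], $\mu=1$ and $F(p)=\max\{10-9p/2,\ (9-p)/7\}$ on $[0,9]$. The two local maxima of $(p-\nu)F(p)$ are equal at $\nu\approx0.753$. The tight prices are about $1.488$ and $4.876$, with demands $3.306$ and $0.589$.

Let $R$ equal $0$ or $2F(p)$ with equal probability, as in [1, Section VII]. All three assumptions hold, and $\theta_+\approx0.682$ solves $e^{\theta}+e^{-5.612\theta}=2$. The least average backlog for loss $\epsilon$ is therefore $\theta_+^{-1}\log(1/\epsilon)+O(1)$, with $\theta_+^{-1}\approx1.47$.

The proofs use no property of $r$ beyond continuity. They therefore cover the uniformized M/M/1 queue of [8], where $X(t)$ marks a slot as a potential arrival or a potential service. There $\theta_+=\log x_1$, with $x_1$ the largest tight arrival rate. Under Assumptions 1–3 and $\nu>0$, the least mean queue length is $\log_{x_1}(1/\epsilon)+O(1)$.

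## V. Achieving the Optimal Exponent

Fix $0<\theta<\Gamma$. We first choose a resting point and a finite box around it.

***Lemma 4:*** There are finite vectors $c,\hat b$ with $0<c_i<u_i$ and $c_i<\hat b_i<b_i$ such that $H(w)<0$ for every nonzero $w\in\mathcal W$ satisfying
$$\hat L(w)\triangleq\sum_i\big[c_iw_i^++(\hat b_i-c_i)w_i^-\big]\le\theta.$$

*Proof:* Choose $c^0$ with $\inf_{\mathcal V}L_{c^0}>\theta$, and put $c=(1-\delta)c^0+\delta u/2$. For small $\delta>0$, we have $L_c\ge(1-\delta)L_{c^0}>\theta$ on $\mathcal V$. As $\hat b$ increases to $b$, the function $\hat L$ increases to $L_c$. The compact sets $\{w\in\mathcal V:\hat L(w)\le\theta\}$ are nested and have empty intersection, so one of them is empty. ■

Give every queue an *upper face*, and every queue with $\nu_i>0$ a *lower face*. These are, respectively, the functions
$$\frac{y_i-Dc_i}{\hat b_i-c_i}\qquad\text{and}\qquad\frac{Dc_i-y_i}{c_i}.$$
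List the faces as $f_j(y)$. For a parameter $\eta>0$, set
$$\varphi(y)=-\theta\eta\log\sum_je^{f_j(y)/\eta},\qquad w(t)=\nabla\varphi(U(t)).$$
The algorithm acts as follows in each slot.

*Admission Control:* If $U_i(t)>Db_i-R_{max}$ for some $i$, close. Otherwise choose a tight pair $(Z,p)$ minimizing $\mathbb E\,e^{-Zw(t)\cdot R}$.

*Cost/Transmission:* Choose a tight cost vector minimizing $w(t)\cdot\Phi(cost,S(t))$.

### A. Performance Results

***Theorem 3:*** Under Assumptions 1 and 2, fix $\eta$ sufficiently large. For all large $D$, the algorithm is $D$-feasible and its loss is at most $Ce^{-\theta D}$.

Since $\theta<\Gamma$ is arbitrary, this completes the proof of Theorem 1.

### B. Proof of Performance

Forced closing ensures that $U_i(t)\le Db_i$.

Write $w=-\theta\sum_jq_j\nabla f_j$, where the weights $q_j\propto e^{f_j/\eta}$ sum to one. Each $-\nabla f_j$ lies in $\mathcal W$ and has $\hat L(-\nabla f_j)=1$. Thus $w\in\mathcal W$ and, by convexity, $\hat L(w)\le\theta$. Differentiating once more gives $\omega\le C/\eta$.

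Let $f^*=\max_jf_j(U(t))$, and suppose first that $f^*\ge\eta^2$. Every nonpositive face then has weight at most $e^{-\eta}$. We bound the terms of (4).

(a) The largest face has weight at least $1/(2K)$. The other face of the same queue, if present, is negative. Hence $|w|\ge\kappa_0$ for large $\eta$. By Lemma 4 and compactness, $H(w)\le-2\kappa_1$. Neither $\kappa_0$ nor $\kappa_1$ depends on $\eta$ or $D$.

(b) If $I_i>0$, then $U_i<\mu_{max}$, so the upper face of queue $i$ is negative for large $D$. Thus $w_i\ge-Ce^{-\eta}$, and $-w\cdot I\le Ce^{-\eta}$.

(c) The bracket in (4) is zero unless closing is forced. In that case some upper face is at least $(1+\kappa)D$, since $\hat b_i<b_i$. All lower faces are at most $D$, so $|w^+|\le Ce^{-\kappa D/\eta}$. Deleting the arrivals raises $\psi$ by at most $C|w^+|$.

Take $\eta$ large and then $D$ large. The right side of (4) is then at most $-\kappa_1$. If instead $f^*<\eta^2$, then $G(t+1)\le C$, where $C$ now depends on $\eta$. In both cases,
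$$\mathbb E_tG(t+1)\le e^{-\kappa_1}G(t)+C.$$
Since $G\ge\kappa e^{\theta f^*}$, it follows that
$$\limsup_{t\to\infty}\mathbb E\,e^{\theta f^*}\le C.\tag{7}$$

Jensen's inequality, applied to the upper faces, gives $\limsup\mathbb E\,U_i(t)\le Dc_i+C\le Du_i$ for large $D$.

Finally, $\epsilon(t)=0$ unless closing is forced or $U_i<\mu_{max}$ for some $i$ with $\nu_i>0$. Either event implies $f^*\ge D-C$. Equations (1) and (7) and Markov's inequality bound the loss by $Ce^{-\theta D}$. ■

### C. Pricing from Mean Demand

Under average constraints and monotone demand, the algorithm can work with means alone, as the algorithm of [1] does.

***Corollary 1:*** Let $b=\infty$ and let demand be monotone. Take $c=(1-\delta)u$ with $\delta>0$ small, and take $\hat b$ large. Theorem 3 remains true if admission chooses a tight pair maximizing $Zw(t)\cdot F(m,p)$.

*Proof:* By (3), we may take $c^0=u$ in Lemma 4. It remains to control the bracket in (4). It is at most $C|w|^2$, because $\psi=-w\cdot d+O(|w|^2)$.

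It is also at most $C|w^-|$. Let $A^0$ be the admitted arrivals at the lowest tight price, and let $A\le A^0$ be those at the chosen pair. By monotonicity, the lowest price minimizes $\psi$ to within $C|w^-|$. The inequality $w\cdot\mathbb EA\ge w\cdot\mathbb EA^0$ gives $\mathbb E|w\cdot(A^0-A)|\le C|w^-|$, so the chosen pair does too.

By Lemma 1, there is $\rho>0$ such that $H(w)+C|w|^2\le-\kappa|w|$ for $w\in\mathcal W$ with $|w|\le\rho$. On the compact set $\{w\in\mathcal W:|w|\ge\rho,\ \hat L(w)\le\theta\}$, the maximum of $H$ is negative. As $\hat b\to\infty$, this set shrinks and $|w^-|\to0$ uniformly on it.

So for large $\hat b$, the sum of $H(w)$ and the bracket is bounded above by a negative constant whenever $|w|\ge\kappa_0$. The rest of the proof is unchanged. ■

These decisions do not depend on $\theta$. They use only $\nu$, $F$, $\Phi$ and the tuning parameters, although the required size of those parameters depends on the statistics.

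## VI. Multi-channel Price Menus

A *menu* restricts each $\mathcal P_m$ to a subset. The AP may still close.

### A. The Sufficiency of Two Prices per User

A set *positively spans* a vector space if its nonnegative combinations fill the space. We use the following form of Steinitz's theorem (see [14]), in which one vector is prescribed.

***Lemma 5:*** If $\mathcal T$ positively spans $\mathbb R^K$ and $0\ne v\in\mathcal T$, then some subset of $\mathcal T$ that contains $v$ and has at most $2K$ elements also positively spans $\mathbb R^K$.

*Proof:* Write $-v$ as a strictly positive combination of $j\ge1$ linearly independent elements of $\mathcal T$. Together with $v$, they positively span a subspace of dimension $j$. By induction, at most $2(K-j)$ further elements positively span the quotient. The total is at most $j+1+2(K-j)\le2K$. ■

***Theorem 4:*** (Two Prices per User) Let Assumptions 1 and 2 hold, let demand be monotone, and let $b=\infty$. There is a menu with at most $2K$ prices per demand state that has the same optimal profit as the full system, and the same exponent $\Gamma$ for every $u$.

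*Proof:* Consider rules whose admission decisions depend only on $m$. These attain $\max_\alpha w\cdot d(\alpha)$ for every $w$. Let $\mathcal T$ consist of their drifts and the unit vectors $e_i$ with $\nu_i=0$. By separation, Assumption 1 is equivalent to $\mathcal T$ positively spanning $\mathbb R^K$.

Suppose that some $\nu_i>0$. Assumption 1 with $w=e_i$ gives a rule with $d_i>0$. Change its admission decision to the lowest tight price in every state, and call the result $\alpha_0$. By monotonicity, $d_i(\alpha_0)>0$.

Apply Lemma 5 with $v=d(\alpha_0)$. It selects at most $2K$ rules, including $\alpha_0$. Let the menu consist of their prices, with one arbitrary price in any state where they all close.

The restricted system has the same values $g_x(\nu)$. It satisfies Assumption 1 by positive spanning, and it inherits Assumption 2. For $w\ge0$, the minimum defining $\psi_x(w)$ is attained at the lowest tight price, so $H(w)$ is unchanged. Theorem 1 and (3) give the same exponent.

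If $\nu=0$, start from any rule with nonzero drift. The set in (3) is then empty for both systems, and both exponents are infinite. ■

### B. Example Demonstrating Necessity of $2K$ Prices

Both remaining examples use one construction. Let $\mathcal D\subset[-1,1]^K$ be compact and totally ordered componentwise, with $0$ in the interior of its convex hull. There is a single state, and every queue is served at rate $2$ at no cost. For each $d\in\mathcal D$ there is one price, with
$$p(d)=1+\frac1{2K+\sum_id_i},\qquad R_i=2+d_i+\xi_i,$$
where the $\xi_i$ are independent fair signs. Demand is monotone.

With $\nu=(1,\dots,1)$, we have $r-\nu\cdot d(x,a)=Z+2K$. So every price is tight, and closing has $\ell=1$. Assumptions 1 and 2 hold, and
$$H(w)=\sum_i\log\cosh w_i-\sigma(w),\qquad\sigma(w)=\max_{d\in\mathcal D}w\cdot d.\tag{8}$$

***Theorem 5:*** For every $K$, there is a system satisfying the hypotheses of Theorem 4 in which every $D$-feasible policy with at most $2K-1$ prices loses at least $\kappa/D$ for large $D$.

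*Proof:* Take $\mathcal D=\{\pm v_1,\dots,\pm v_K\}$, where $v_j=e_1+\dots+e_j$. The policy omits one element. Since the $v_j$ form a basis, some unit vector $w$ has $w\cdot d\ge0$ for all remaining $d$.

Put $W(t)=w\cdot U(t)$. Its increment has conditional mean at least $-C\epsilon(t)$, and conditional variance $1$ in open slots. Since $\langle|W|\rangle\le CD$, there is $L=O(D)$ such that $|W|\le L-B$ at least half the time.

Let $Q$ be a convex function whose derivative rises linearly from $0$ at $-L$ to $1$ at $L$, and is constant on either side. Then
$$\mathbb E_tQ(W(t+1))-Q(W(t))\ge-C\epsilon(t)+\frac1{4L}1_{\{Z(t)=1,\ |W(t)|\le L-B\}}.$$
The left side averages to zero, because $Q$ is Lipschitz and $\mathbb E\,U(t)=o(t)$. The fraction of closed slots is at most $\langle\epsilon\rangle$. Hence $C\langle\epsilon\rangle\ge(\frac12-\langle\epsilon\rangle)/(4L)$, which gives the claim. ■

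In this system the two prices $p(\pm v_1)$ already approach the optimal profit: choose between them at random and close with a small probability. The other $2K-2$ prices are needed only to keep the backlog logarithmic in $1/\epsilon$.

### C. Worst-case Backlog Can Require Infinitely Many Prices

Under worst-case constraints, vectors $w$ of mixed sign enter (2). The lowest price need not be best for these, and Theorem 4 fails.

***Theorem 6:*** There is a two-user system with monotone demand, satisfying Assumptions 1 and 2, in which every fixed finite menu has exponent strictly below $\Gamma$ for $u=b=(1,1)$.

*Proof:* Let $\tau=1/100$, and let $\mathcal D$ consist of the points
$$d(\zeta)=\tfrac\zeta2(1,1)+\tau\big(\tfrac12-\zeta^2\big)(1,-1),\qquad-1\le\zeta\le1.$$
Both coordinates increase with $\zeta$. The values $\zeta=0,\pm1$ alone give
$$\sigma(w)\ge\max\big\{\tfrac\tau2|w_1-w_2|,\ \tfrac14|w_1+w_2|\big\}.\tag{9}$$
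For $w\neq0$, the maximizer of $w\cdot d(\zeta)$ is unique unless $w$ lies on the ray through $(-1,1)$.

Fix a finite menu. Adding prices can only help, so assume it contains $\zeta=0,\pm1$. Theorem 1 then applies to it, with $H'\ge H$ and $\mathcal V'\supset\mathcal V$. Suppose its exponent equals $\Gamma$.

By upper semicontinuity, some $c$ attains the supremum in (2) for the menu. Then $\inf_{\mathcal V'}L_c=\inf_{\mathcal V}L_c=\Gamma$. By (8), $\mathcal V$ meets all four half-axes. Since $\Gamma>0$, the point $c$ is interior to the unit square, so $L_c$ attains its minimum on $\mathcal V$.

*Step 1: Bounds.* For $w\in\mathcal V$, (8) gives $|w|^2/2\ge\sigma(w)$. By (9), $|w|\ge\tau$, and $|w|\ge1/2$ if $w$ lies on an axis. Using the resting point $(\frac12,\frac12)$ in (2) gives $\Gamma\ge\tau/2$.

Since $\sigma(\pm(1,-1))=\tau$, both vectors $\pm2\tau(1,-1)$ lie in $\mathcal V$. Thus $\Gamma\le2\tau(1-|c_2-c_1|)$. It follows that $\Gamma\le2\tau$ and $|c_2-c_1|\le3/4$.

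*Step 2: Some minimizer of $L_c$ on $\mathcal V$ lies off the axes and off the ray through $(-1,1)$.* Suppose not, and let $c^0=(0.1,0.9)$. We claim that every minimizer has $L_{c^0}(w)>\Gamma$.

For a minimizer on an axis, $L_c(w)/|w|\le4\tau<0.1\le L_{c^0}(w)/|w|$. For a minimizer $w=\lambda(-1,1)$, we have $L_c(w)\le1.75\lambda<1.8\lambda=L_{c^0}(w)$. This proves the claim.

On the other hand, the definition of $\Gamma$ gives, for each $\delta\in(0,1)$, some $w_\delta\in\mathcal V$ with
$$(1-\delta)L_c(w_\delta)+\delta L_{c^0}(w_\delta)\le\Gamma.$$
Since $L_c(w_\delta)\ge\Gamma$, we have $L_{c^0}(w_\delta)\le\Gamma$, so these vectors are bounded. A limit point as $\delta\to0$ is a minimizer with $L_{c^0}\le\Gamma$, contradicting the claim.

*Step 3: Contradiction.* Let $w$ be a minimizer from Step 2. The function $H'$ cannot be positive anywhere on $\{L_c=\Gamma\}$. Otherwise, shrinking such a point slightly would give a point of $\mathcal V'$ with $L_c<\Gamma$.

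Hence $H'(w)=H(w)=0$, and the menu contains the unique maximizer $d$ of $w\cdot d$. Because the menu is finite, for $w'$ near $w$,
$$H'(w')=\sum_i\log\cosh w_i'-w'\cdot d.$$
This function is strictly convex. Since $w$ is off the axes, $\{L_c=\Gamma\}$ contains a short segment centered at $w$. Strict convexity makes $H'$ positive at one of its endpoints, which is a contradiction. ■

## References

[1] L. Huang and M. J. Neely. The optimality of two prices: Maximizing revenue in a stochastic communication system. *IEEE/ACM Transactions on Networking*, 2010.

[2] R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 2002.

[3] M. J. Neely. Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE Journal on Selected Areas in Communications*, 2006.

[4] M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Transactions on Information Theory*, 2007.

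[5] L. Huang and M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Transactions on Automatic Control*, 2011.

[6] J. Kim and R. S. Randhawa. The value of dynamic pricing in large queueing systems. *Operations Research*, 2018.

[7] S. R. Balseiro, W. Ma, and W. Zhang. Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822.

[8] T. Qu and S. M. Varma. Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.

[9] A. L. Stolyar. Large deviations of queues sharing a randomly time-varying server. *Queueing Systems*, 2008.

[10] V. J. Venkataramanan and X. Lin. On the queue-overflow probability of wireless systems: A new approach combining large deviations with Lyapunov functions. *IEEE Transactions on Information Theory*, 2013.

[11] S. Banerjee, Y. Kanoria, and P. Qian. State dependent control of closed queueing networks. *Proc. ACM SIGMETRICS*, 2018.

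[12] P. Dupuis and H. Wang. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Mathematics of Operations Research*, 2007.

[13] J. F. C. Kingman. A convexity property of positive matrices. *Quarterly Journal of Mathematics*, 1961.

[14] C. Davis. Theory of positive linear dependence. *American Journal of Mathematics*, 1954.
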